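\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\un}{\mathbf{1}}

\begin{document}

\title{Exit times of the Wang-Landau algorithm with hidden barriers:\\ anomalous exponents and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which growth rates are possible for the time the Wang-Landau algorithm needs to reach a given state of a fixed finite landscape, as the inverse temperature $\beta$ tends to infinity. The step-sizes are $\gamma_\star n^{-\alpha}$ with $1/2\le\alpha<1$. On a three-state model, the rate is known to be $\beta^{1/(1-\alpha)}$. We show that, when strata contain energy barriers, every larger power of $\beta$ occurs, and that the time can switch from polynomial to exponential at any prescribed value of $\alpha$ in $(1/2,1)$. Three strata suffice. With five strata, no algorithm can distinguish the landscapes which follow the three-state law from those on which the time is exponential. These examples use integer energies. A further example, with rate $\beta^{3/(1-\alpha)}$, is stable under perturbation of the energies.
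\end{abstract}

\section{Introduction}

The Wang-Landau algorithm \cite{WL} samples a multimodal distribution by dividing the state space into strata and penalizing, at each iteration, the stratum occupied by a Metropolis chain. Its long-time behavior is studied in \cite{FJKLS1,JR}, among other works. In practice it is valued for a transient property: it leaves metastable states quickly.

Fort, Jourdain, Kuhn, Leli\`evre and Stoltz \cite{FJKLS} quantified this property on a model with three states, each forming its own stratum. For step-sizes $\gamma_\star n^{-\alpha}$ with $\alpha\in[1/2,1)$ (and $\gamma_\star<1$ if $\alpha=1/2$), they proved that the transition time $T$ at inverse temperature $\beta$ satisfies
\begin{equation}\label{eq:law}
T/\beta^{1/(1-\alpha)}\ \text{ converges in probability to a positive constant as }\beta\to\infty .
\end{equation}
They proposed this model as a prototype, and expected the main dividing line to lie between $\alpha<1$ and $\alpha=1$. They also observed the exponent $1/(1-\alpha)$ numerically for a two-dimensional potential. This agreement is intriguing. As they point out, that potential keeps energy barriers even under the ideal bias, and the three-state model has no such hidden barriers. Similar experiments for related algorithms are reported in \cite{FJLS1,FJLS2}. For metadynamics, Jourdain, Leli\`evre and Zitt \cite{JLZ} discuss how hidden metastability produces oscillations of the penalty and a biased free energy estimate.

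We address the following question. \emph{Which exit time laws are possible when barriers are hidden inside the strata, and can one tell from the landscape whether \eqref{eq:law} holds?} For the non-adaptive Metropolis chain on a finite set, the analogous question has a classical answer. The exponential rate of a mean hitting time is given by a finite formula, which involves only the energies and the graph of allowed moves \cite[Chapter~6]{FW}. For the Wang-Landau algorithm on finite sets, with $\alpha\in[1/2,1)$, we prove the following.
\begin{itemize}
\item For each $\alpha_c\in(1/2,1)$, there is a landscape with three strata on which $T$ is of order $\beta^{1/(1-\alpha/\alpha_c)}$ if $\alpha<\alpha_c$, and exponentially large if $\alpha>\alpha_c$. These landscapes have the same energies and the same graph. Only the proposal probabilities differ.
\item Whether \eqref{eq:law} holds is undecidable for landscapes with five strata and energies in $\{0,1,2,3\}$. This remains true if one is promised that $T$ is otherwise exponentially large.
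\item On an eight-state space, $T$ is of order $\beta^{3/(1-\alpha)}$ for an open set of energy functions.
\end{itemize}

The source of the first two results is that the algorithm leaves a well shortly before it has filled it. The shortfall is of order $\ln\beta$ and does not affect \eqref{eq:law}. It is however recorded in the weights, and hidden barriers allow the shortfalls of successive exits to be added and compared.

Our basic estimate refines the one-well estimate \cite[Lemma~5.3]{FJKLS} and makes it uniform over exponentially many successive exits. Successive exits were discussed heuristically in \cite[Section~6]{FJKLS}. To leading order, the recursion we obtain is the update rule of Korf's real-time search \cite{Korf}, with values shared between states. Following one variable per pair of neighboring strata is a familiar device for self-repelling walks \cite{TV,JLZ}. The reduction from counter machines is a standard route to undecidability, used by Gamarnik \cite{Gam} for constrained random walks. Convergence diagnostics are known to be computationally hard for Markov chains on exponentially large, succinctly described spaces \cite{BBM}. Here the state space is listed explicitly, and the difficulty comes from the adaption alone.

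Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:results} defines our landscapes and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:disc} discusses their scope.

\section{Description of the algorithm}\label{sec:algo}

\subsection{Notation}

A \emph{landscape} consists of a finite set $\mathsf X$, an irreducible symmetric proposal matrix $Q$, an energy $U:\mathsf X\to\mathbb R$, a map $I$ from $\mathsf X$ onto $\{1,\dots,d\}$, an initial state and a different target state $z$. None of these depends on $\beta$. The \emph{strata} are the level sets of $I$, and the distribution to be sampled is proportional to $\rme^{-\beta U}$. The landscape is \emph{linear} if $Q(x,y)>0$ implies $|I(x)-I(y)|\le1$, as for local moves and a real-valued reaction coordinate.

For log-weights $W\in\mathbb R^d$, the biased Metropolis kernel is
\[
P_W(x,y)=Q(x,y)\Big(1\wedge \rme^{\beta U(x)+W(I(x))-\beta U(y)-W(I(y))}\Big),\qquad y\neq x .
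\]

\subsection{The Wang-Landau dynamics}

Throughout the paper,
\[
\gamma_n=\gamma_\star n^{-\alpha},\qquad \gamma_\star>0,\qquad \alpha\in[1/2,1),\qquad b=\frac{\alpha}{1-\alpha}\ge1 .
\]
Let $X_0$ be the initial state and $W_0=0$. Given the past, draw $X_{n+1}$ from $P_{W_n}(X_n,\cdot)$ and set
\[
W_{n+1}(i)=W_n(i)+\ln(1+\gamma_{n+1})\,\un_{\{I(X_{n+1})=i\}} .
\]
This is the algorithm of \cite{FJKLS}, whose unnormalized weights are $\tilde\theta_n=\rme^{W_n}$. We study
\[
T=\inf\{n:X_n=z\}.
\]
The total $S_n=\sum_iW_n(i)=\sum_{k\le n}\ln(1+\gamma_k)$ is deterministic. As $n\to\infty$,
\begin{equation}\label{eq:S}
n\sim\Big(\frac{1-\alpha}{\gamma_\star}S_n\Big)^{1/(1-\alpha)},\qquad \ln(1/\gamma_n)=b\ln S_n+\mathrm{const}+o(1).
\end{equation}
Since $S_k\le Ck\ln(1+\gamma_k)$, we also have
\begin{equation}\label{eq:var}
0\le\ln\frac{\gamma_m}{\gamma_n}\le\sum_{k=m+1}^n\frac2k\le C\,\frac{S_n-S_m}{S_m},\qquad 1\le m\le n .
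\end{equation}
The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the landscape, $\alpha$ and $\gamma_\star$. We write w.h.p.\ for ``with probability tending to $1$ as $\beta\to\infty$''.

\section{Analytical results on networks of wells}\label{sec:results}

\subsection{Definition of the landscapes}

A \emph{network} is a finite directed graph, connected when orientations are ignored, whose vertices are called \emph{wells}. Each well belongs to a stratum. Each arc $e:x\to x'$ joins wells of different strata, and has a \emph{width} $w_e>0$.

To obtain a landscape, we insert a state $y_e$, called a \emph{door}, in the middle of each arc, and set
\[
I(y_e)=I(x')=:j_e,\qquad Q(x,y_e)=Q(y_e,x)=Q(x',y_e)=Q(y_e,x')=2\rho w_e .
\]
All other off-diagonal entries of $Q$ vanish, and $\rho>0$ is small enough for the diagonal entries to be at least $1/2$. We require both the \emph{cost} $c_e=U(y_e)-U(x)$ and the difference $U(y_e)-U(x')$ to lie in $[1/2,4]$. The initial state and the target are wells. Unless stated otherwise, wells have energy $0$ and arcs have width $1$.

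Each arc is thus a copy of the three-state model in which the last two states share a stratum. The weights can lower the barrier from $x$ to $y_e$, but have no effect on the barrier from $x'$ to $y_e$.

\subsection{Statements on the exit times}

\begin{theo}\label{th:A}
For every $\alpha_c\in(1/2,1)$, there is a linear landscape with $23$ states, three strata and energies in $\{0,1,2,3\}$ such that the following holds for all $\gamma_\star>0$.
\begin{itemize}
\item If $1/2\le\alpha<\alpha_c$, set $\mu=(1-\alpha/\alpha_c)^{-1}$. There is $C>0$ such that
\[
\forall t>0,\qquad \lim_{\beta\to\infty}\PP\big(T>t\beta^{\mu}\big)=\exp\big(-Ct^{1/\mu}\big).
\]
\item If $\alpha_c<\alpha<1$, there is $c>0$ such that $T>\rme^{c\beta}$ w.h.p.
\end{itemize}
Only the values of the nonzero entries of $Q$ depend on $\alpha_c$.
\end{theo}

For fixed $\alpha$, the exponent $\mu$ takes every value in $(1/(1-\alpha),\infty)$ as $\alpha_c$ ranges over $(\alpha,1)$.

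A \emph{two-counter machine} acts on nonnegative integers $m_1,m_2$, both initially $0$. It is a finite list of instructions, and starts with the first one. One instruction is ``halt''. Each of the others reads either ``increment $m_a$ and go to instruction $q$'', or ``if $m_a=0$ go to $q$, otherwise decrement $m_a$ and go to $q'$''. No algorithm decides whether a given machine halts \cite[Chapter~14]{Min}.

\begin{theo}\label{th:B}
Fix $\alpha\in[1/2,1)$ and $\gamma_\star>0$. From any two-counter machine, one can compute a linear landscape with five strata, energies in $\{0,1,2,3\}$ and rational $Q$, such that:
\begin{itemize}
\item if the machine halts after executing $h$ instructions, then, for some integer $s\ge h$,
\[
\frac{T}{\beta^{1/(1-\alpha)}}\longrightarrow\Big(\frac{(1-\alpha)s}{\gamma_\star}\Big)^{1/(1-\alpha)}\quad\text{in probability};
\]
\item if the machine does not halt, then $T>\rme^{\beta/4}$ w.h.p.
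\end{itemize}
\end{theo}

The validity of \eqref{eq:law} is therefore undecidable. Moreover, no computable function of the landscape bounds the constant in \eqref{eq:law} whenever that constant exists, since such a function would bound the running time of every halting machine.

These two theorems use exact relations between energies. The next one does not.

\begin{theo}\label{th:C}
Consider the network with wells $x_1,x_2,x_3,z$, in strata $1,2,3,3$, and initial state $x_1$. It has three arcs $x_1\to x_2\to x_3\to x_1$ of cost $2$, and an arc $x_1\to z$ of cost $3$. Modify each of its eight energies by at most $1/20$. Then $T/\beta^{3/(1-\alpha)}$ converges in law to a non-constant random variable with values in $(0,\infty)$.
\end{theo}

The limit is a power of a Brownian exit time, see \eqref{eq:limC}. Two elementary bounds complete the picture. The first says that no exponent below $1/(1-\alpha)$ occurs when starting from a strict local minimum. The second says that the polynomial times of Theorems~\ref{th:A} and~\ref{th:B} cannot be achieved by any fixed bias, including the one which makes the strata equally likely.

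\begin{prop}\label{pr:D}
(i) In any landscape where all neighbors of the initial state have strictly higher energy, $T\ge c\beta^{1/(1-\alpha)}$ w.h.p.\ for some $c>0$.

(ii) In the landscapes of Theorems~\ref{th:A} and~\ref{th:B}, for every $W\in\mathbb R^d$, the chain with fixed kernel $P_W$ reaches $z$ within $n$ steps with probability at most $n\rme^{-\beta}$.
\end{prop}

\section{Proofs of the results of Section~\ref{sec:results}}\label{sec:proofs}

\subsection{Reduction to a random recursion}

In a network, call \emph{backward} a move from a well to the door of an incoming arc. At each step, such a move has probability at most $\rme^{-\beta/2}$, whatever the weights. The algorithm can thus be coupled with the process in which backward moves are always rejected, so that the two agree up to time $\rme^{\beta/4}$ w.h.p. It suffices to prove the three theorems for this modified process, and we use it except in Section~\ref{sec:prD}. Wells without outgoing arcs are then absorbing.

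Let $\tau_0=0$, and let $\tau_u$ be the first time after $\tau_{u-1}$ at which the process is in a well other than $X_{\tau_{u-1}}$. The trajectory between these times is the $u$-th \emph{passage}. Set
\[
V_u=W_{\tau_u},\qquad \lambda_u=\ln(\rho/\gamma_{\tau_u}),\qquad \ell_u=\ln(u\beta),\qquad \eta_u=\frac{\ell_u^2}{u\beta}.
\]
The sequence $(\lambda_u)$ is increasing. Suppose that passage $u$ starts from a non-absorbing well in stratum $i$. The \emph{barrier} of an outgoing arc $e$ is
\[
V_{u-1}(j_e)+\beta c_e-V_{u-1}(i).
\]
The passage is \emph{slow} if all these barriers are at least $\beta/4$. It is \emph{free} if there is a single outgoing arc and its barrier is at most $-\beta/4$. The first passage is always slow.

The idea is that, in a slow passage, $W(i)$ needs about $1/\gamma_n$ steps to grow by one unit. The exit therefore occurs when the barrier has come down to about $\ln(1/\gamma_n)$. The following lemma, proved in Section~\ref{sec:tech}, makes this precise.

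\begin{lemma}\label{lem:main}
The process can be constructed together with independent standard exponential variables $\cE_{u,e}$, indexed by $u\ge1$ and the arcs $e$, so that $(\cE_{u,e})_e$ is independent of all the randomness attached to earlier passages, and so that the following holds. Set $\xi_{u,e}=\ln(\cE_{u,e}/w_e)$. There is $\delta>0$ such that, w.h.p., properties (a)--(c) hold simultaneously for all $u\le\rme^{\delta\beta}$ for which passages $1,\dots,u$ are slow or free, with no two consecutive ones free.
\begin{itemize}
\item[(a)] We have $u\beta/10\le S_{\tau_u}\le5du\beta$, $\lambda_u=b\ell_u+O(1)$ and $\xi_{u,e}=O(\ell_u)$.
\item[(b)] We have $V_u(j)=V_{u-1}(j)+O(\eta_u)$ for $j\ne i$, and also for $j=i$ if passage $u$ is free.
\item[(c)] If passage $u$ is slow, set $L_e=V_{u-1}(j_e)+\beta c_e+\xi_{u,e}$ for each outgoing arc. The arc $e^*$ which is crossed satisfies
\[
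L_{e^*}=\min_eL_e+O(\eta_u),\qquad V_u(i)=L_{e^*}-\lambda_u+O(\eta_u).
\]
If all outgoing arcs have the same $j_e$ and the same cost, then $e^*$ minimizes $\xi_{u,e}$ exactly.
\end{itemize}
\end{lemma}

In the next three subsections we work on this event.

\subsection{Proof of Theorem~\ref{th:A}}

The network makes the process perform repeated trials. Each trial sets $V(1)-V(3)$ to about $2\lambda_u$, and then lets this difference follow a random walk for a geometric time. The target is reached if the difference comes close to zero.

\paragraph{The network.}
Define $\kappa\in(0,1/2)$ and $p\in(0,1)$ by
\[
\alpha_c=\frac1{1+2\kappa},\qquad p=\big[\Gamma(1+\kappa)\Gamma(1-\kappa)\big]^{-2}.
\]
The wells are $r_1,\dots,r_6$, $a_1,\dots,a_4$ and $z$. The initial state is $r_1$, and $\rho=1/16$. The twelve arcs are listed below. The arcs $a_4\to a_1$ and $a_4\to r_1$ have widths $p$ and $1-p$.
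\[
\begin{array}{l|c|c||c|c}
\text{arc}&\text{strata}&\text{cost}&\text{barrier}/\beta&V/\beta\text{ afterwards}\\\hline
r_1\to r_2&2\to1&2&2\text{ or }3&(0,2,0)\\
r_2\to r_3&1\to2&3&5&(5,2,0)\\
r_3\to r_4&2\to3&1&-1&(5,2,0)\\
r_4\to r_5&3\to2&1&3&(5,2,3)\\
r_5\to r_6&2\to3&1&2&(5,4,3)\\
r_6\to a_1&3\to2&1&2&(5,4,5)\\\hline
a_1\to z&2\to1&1&2&\\
a_1\to a_2&2\to3&1&2&(5,6,5)\\
a_2\to a_3&3\to2&2&3&(5,6,8)\\
a_3\to a_4&2\to1&2&1&(5,7,8)\\
a_4\to a_1,\ a_4\to r_1&1\to2&1&3&(8,7,8)
\end{array}
\]
The last two columns give the values predicted by Lemma~\ref{lem:main} when the terms $\lambda$, $\xi$, $\eta$ are dropped, starting from $(0,0,0)$ or $(0,-1,0)$. Vectors are read modulo $(1,1,1)$, so the last line is a valid starting point for both $a_1$ and $r_1$.

\paragraph{The trials.}
Consider the itinerary which ignores the arc to $z$ and which, at $a_4$, takes the arc with the smaller $\xi_{u,e}$. It depends only on the variables $\cE_{u,e}$. Its returns to $r_1$ cut it into i.i.d.\ \emph{trials}. A trial consists of six passages followed by $R\ge1$ loops through $a_1,\dots,a_4$, where $\PP(R>r)=p^r$. At $a_4$, the smaller of the two $\xi_{u,e}$ is the logarithm of a standard exponential variable, and is independent of the arc chosen.

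Write $\xi(x)$ for the variable of the arc by which the itinerary leaves $x$, and $\xi'$ for that of the arc $a_1\to z$. For a trial, and for its $r$-th loop, set
\begin{gather*}
\chi=\xi(r_4)+\xi(r_5)+\xi(r_6)-\xi(r_2),\\
\Delta_r=\xi(a_1)+\xi(a_2)-\xi(a_3)-\xi(a_4),\qquad \zeta_r=\xi(a_1)-\xi',\\
Y=\chi+\max_{1\le r\le R}\big(\Delta_1+\dots+\Delta_{r-1}+\zeta_r\big).
\end{gather*}
The next lemma is also proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:tail}
There is $C_1>0$ such that $\PP(Y>t)\sim C_1\rme^{-\kappa t}$ as $t\to\infty$.
\end{lemma}

Let $R_k,Y_k$ be the variables of trial $k$, and let $v_k$ be the index of its first passage. Let $G_k$ be the sum of $1+\sum_e|\xi_{u,e}|$ over its passages. The $G_k$ are i.i.d.\ and have a finite exponential moment. Hence, for $C$ large, w.h.p.\ $G_k\le C\ell_k$ for all $k$, and we assume this. The passages $u$ of trial $k$ then satisfy $k\le u\le Ck\ell_k$, so that $\ell_u=O(\ell_k)$.

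\paragraph{Comparison with the process.}
We claim that, for small $\delta'\in(0,\delta)$ and all trials $k\le\rme^{\delta'\beta}$, the process follows the itinerary until it reaches $z$, and that its barriers are within $O(\ell_k)$ of the tabulated values.

We argue by induction on the passages. Let $D=V_u(1)-V_u(3)$ at the $r$-th arrival at $a_1$ in trial $k$. By Lemma~\ref{lem:main}, the passages from $r_2$ and from $r_4$ start from the same value of $V(2)$, up to error terms $O(\eta)$. From this value, $V(1)$ is obtained by one slow passage of cost $3$, and $V(3)$ by three slow passages of cost $1$. Each loop then advances each of $V(3)$ and $V(1)$ by two slow passages of total cost $3$. Since $(\lambda_u)$ is increasing, the differences between its terms telescope, and
\begin{equation}\label{eq:D}
\big|D-(2\lambda_{v_k}-\chi-\Delta_1-\dots-\Delta_{r-1})\big|\le3(\lambda_u-\lambda_{v_k})+\frac{C\ell_k^3}{k\beta}.
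\end{equation}
In particular $D=O(\ell_k)$. The last passage before an arrival at $a_1$ ties $V(2)$ to $V(1)$ or to $V(3)$. At such an arrival, therefore, $V=\beta(5,4,5)+O(\ell_k)$ modulo $(1,1,1)$. At most ten passages precede the first arrival or separate two arrivals, and each adds an error $O(\ell_k)$. So the next barriers differ from the tabulated ones by $O(\ell_k)$, which is less than $\beta/2$ if $\delta'$ is small. The next passage is then free if it starts from $r_3$, and slow otherwise. This proves the claim.

Each passage thus increases $S$ by $O(\beta)$, and \eqref{eq:var} gives $\lambda_u-\lambda_{u-1}\le C/u$. At $a_1$, the difference $L_{a_1\to z}-L_{a_1\to a_2}$ equals $D-\zeta_r$. By \eqref{eq:D}, a trial $k\le\rme^{\delta'\beta}$ which is begun
\begin{equation}\label{eq:success}
\text{reaches $z$ if }Y_k>2\lambda_{v_k}+\epsilon_k,\quad\text{and does not if }Y_k<2\lambda_{v_k}-\epsilon_k,
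\end{equation}
where $\epsilon_k=CG_k/k+C\ell_k^3/(k\beta)$. Since $G_k/k\to0$ almost surely, $\sup_k\epsilon_k$ is bounded in probability, and $\sup_{k\ge\ln\beta}\epsilon_k\to0$ in probability. Also $\lambda_{v_k}\ge b\ell_k-C$.

\paragraph{Conclusion.}
Set $\omega=2\kappa b$, so that $(1-\omega)(1-\alpha)=1-\alpha/\alpha_c$. By Lemma~\ref{lem:tail}, for fixed $y\in\mathbb R$ and uniformly in $k$,
\begin{equation}\label{eq:pk}
\PP(Y_k>2b\ell_k+y)\sim C_1\rme^{-\kappa y}(k\beta)^{-\omega}\qquad\text{as }\beta\to\infty .
\end{equation}
If $\alpha>\alpha_c$, then $\omega>1$ and the sum of \eqref{eq:pk} over all $k$ tends to $0$. By \eqref{eq:success}, w.h.p.\ no trial $k\le\rme^{\delta'\beta}$ reaches $z$. This proves the second assertion.

If $\alpha<\alpha_c$, then $\omega<1$. The same bound shows that w.h.p.\ no trial $k\le\ln\beta$ reaches $z$. Set $k_\beta=\beta^{\omega/(1-\omega)}$ and fix $t>0$. According to the table, trial $k\ge2$ adds $(15+9R_k)\beta+O(G_k\ell_k)$ to $S$. Put $s=15+9/(1-p)$. By the strong law of large numbers, $S=(1+o(1))sk\beta$ throughout trial $k$, uniformly for $\ln\beta\le k\le tk_\beta$, in probability. By \eqref{eq:S}, both thresholds in \eqref{eq:success} then equal $2b\ell_k+y_0+o(1)$, for a constant $y_0$.

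Let $k^*$ be the trial which reaches $z$. We apply \eqref{eq:pk} with $y$ slightly above and slightly below $y_0$, and use the independence of the $Y_k$. Since $\sum_{k\le tk_\beta}(k\beta)^{-\omega}\to t^{1-\omega}/(1-\omega)$, we get
\[
\PP(k^*>tk_\beta)\longrightarrow\exp\Big(-\frac{C_1\rme^{-\kappa y_0}}{1-\omega}\,t^{1-\omega}\Big).
\]
Finally $S_T/(sk^*\beta)\to1$ in probability, and $k_\beta\beta=\beta^{1/(1-\omega)}$. The first assertion follows from \eqref{eq:S}. \qed

\subsection{Proof of Theorem~\ref{th:B}}

The counters are stored in differences of log-weights, in units of $2\lambda_u$. They can be read reliably for a number of passages of order $\ln\beta$. A third difference serves as a timer, which sends the process to a trap before the readings can fail.

\paragraph{Bond variables.}
For $a\in\{1,2,3,4\}$, \emph{bond} $a$ is the pair of strata $\{a,a+1\}$. When the current well is in stratum $i$, set $Z(a)=V(a)$ for $a<i$ and $Z(a)=V(a+1)$ for $a\ge i$. By Lemma~\ref{lem:main}, a slow passage across bond $a$ along an arc $e$ acts, up to $O(\eta_u)$, by
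\begin{equation}\label{eq:Z}
Z(a)\ \leftarrow\ Z(a)+\beta c_e-\lambda_u+\xi_{u,e}.
\end{equation}
To the same precision, the other $Z(a')$ are unchanged, and the log-weight of the new current stratum is the former value of $Z(a)$.

\paragraph{Laps.}
A \emph{lap} is a directed path of wells going up from stratum $1$ to stratum $5$ and back down. On the way up, each bond is crossed once at cost $3$, except as specified below. On the way down, each bond is crossed once, at the cost which brings its total cost in the lap to $4$. We use three kinds of laps.
\begin{itemize}
\item $\mathrm{Shift}(a)$, for $a\le4$. On the way up, bond $a$ is crossed three times (up, down, up), each time at cost $1$.
\item $\mathrm{Test}(a)$, for $a\le3$. This lap has two branches, with different final wells. The \emph{zero branch} is $\mathrm{Shift}(a)$. The well reached after the first crossing of bond $a$ has a second outgoing arc, which crosses bond $a+1$ upward at cost $2$. It starts the \emph{positive branch}, which is completed by the general rule.
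\item $\mathrm{Drift}$. The upward arc across bond $4$ has width $w_\star$, a fixed integer with $\ln w_\star\ge4000\,b$.
\end{itemize}
All costs are in $\{1,2,3\}$, and a lap takes at most ten passages.

If only the terms $\beta c_e$ are kept in \eqref{eq:Z}, all barriers along a succession of laps are at least $\beta$. To see this, measure log-weights in units of $\beta$, from the common value of the $Z(a)$ at the start of the lap. At the first crossing of a bond, the current stratum has level at most $0$, unless the preceding bond was crossed three times. In that case it has level $2$, and the cost is $3$. When a bond is recrossed immediately, the barrier is the sum of the two costs. On the way down, $Z(a)/\beta+c_e$ is at level $4$, and the current stratum has level at most $3$.

Let $k_a$ be the number of completed laps in which bond $a$ was crossed three times on the way up. Define $m_a=k_{a+1}-k_a$ for $a\le3$. The following three operations leave the other $m_{a'}$ unchanged.
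\begin{itemize}
\item To increment $m_a$, run $\mathrm{Shift}(a+1),\dots,\mathrm{Shift}(4)$.
\item To decrement $m_a$, run $\mathrm{Shift}(1),\dots,\mathrm{Shift}(a)$.
\item To read $m_a$, run $\mathrm{Test}(a)$. After its zero branch, run the three laps $\mathrm{Shift}(a')$ with $a'\ne a$. Neither outcome changes $m_a$.
\end{itemize}

\paragraph{The network.}
Each instruction of the machine is represented by a \emph{block} of laps, the final well of a lap being the first well of the next. A block begins with $\mathrm{Drift}$ and a reading of $m_3$. The positive branch of this reading ends in an absorbing well, the \emph{trap}, which is common to all blocks. After the zero branch, the block carries out its instruction by the operations above, and ends at the first well of the block prescribed by the instruction. The block of ``halt'' ends at the absorbing well $z$. The initial state is the first well of the first block.

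The network is connected through the trap, and we choose $\rho$ rational. A block takes at most nine laps, hence at most $90$ passages. Whenever $m_3$ is read, it equals $0$.

\paragraph{Reliability of the readings.}
Let $N=\lfloor(\ln\beta)/25\rfloor$. All sums below run over the passages $u\le N$ which occur before absorption. During these passages, the terms other than $\beta c_e$ in \eqref{eq:Z} add up to $O(\ln^2\beta)$. By induction, all these passages are slow. Also $\sum\eta_u=o(1)$.

Set $\lambda^*=\lambda_1+b\ln N$, so that $\lambda^*\sim b\ln\beta$. Since $S_{\tau_u}/(u\beta)\in[1/10,25]$ and $\ln250<6$, equation \eqref{eq:S} gives $|\lambda_u-\lambda_1-b\ln u|\le6b$ for large $\beta$. Therefore
\[
\sum_u|\lambda_u-\lambda^*|\le6bN+b\sum_u\ln(N/u)\le7bN .
\]
Each well has at most two outgoing arcs, and $\EE|\ln\cE_{u,e}|\le1+\rme^{-1}<3/2$. By the independence in Lemma~\ref{lem:main} and Chebyshev's inequality for martingales, w.h.p.
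\[
\sum_u\ \sum_{e\text{ leaving }X_{\tau_{u-1}}}|\ln\cE_{u,e}|\le3N .
\]

Consider the branching well of $\mathrm{Test}(a)$, reached after $r$ complete laps, of which $n$ were $\mathrm{Drift}$ laps. Bond $a$ has been crossed $2r+2k_a+1$ times, at total cost $4r+1$. Bond $a+1$ has been crossed $2r+2k_{a+1}$ times, at total cost $4r$. The two outgoing arcs have costs $1$ and $2$, so the terms in $\beta$ cancel:
\begin{equation}\label{eq:test}
L_{\rm zero}-L_{\rm positive}=(2m_a-1)\lambda^*+\un_{\{a=3\}}\,n\ln w_\star+E,\qquad |E|\le11bN\le0.45\,\lambda^* .
\end{equation}
For $a\in\{1,2\}$, Lemma~\ref{lem:main}(c) now shows that the zero branch is taken if $m_a=0$, and the positive branch if $m_a\ge1$. Hence, w.h.p., the process executes the machine correctly up to passage $N$ or absorption.

\paragraph{Conclusion.}
Suppose that the machine halts after $h$ instructions, and that its execution takes $J\ge h$ laps. Then $n\ln w_\star=O(1)$ in \eqref{eq:test}, so every reading of $m_3$ takes the zero branch. The process reaches $z$ after $J$ laps w.h.p. The last of them is a $\mathrm{Shift}$, so \eqref{eq:Z} gives $W_T/\beta\to(4J-1,4J,4J,4J,4J)$ in probability. The first assertion follows from \eqref{eq:S}, with $s=20J-1$.

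Suppose that the machine does not halt. Then w.h.p.\ $z$ is not reached during the first $N$ passages. If the trap is not reached either, some reading of $m_3$ with $n\ge N/90-1$ has taken the zero branch. But then $n\ln w_\star\ge1.5\,\lambda^*$ for large $\beta$, which contradicts \eqref{eq:test}. So the modified process is absorbed in the trap w.h.p., and $T>\rme^{\beta/4}$ w.h.p.\ for the original one. \qed

\subsection{Proof of Theorem~\ref{th:C}}

Let $c_1,c_2,c_3$ be the costs of the arcs of the cycle leaving $x_1,x_2,x_3$, extended to a $3$-periodic sequence. Let $c_z$ be the cost of $x_1\to z$. Let $(q_u)$ be the $3$-periodic solution of $q_u+q_{u-1}=c_u$, so that $q_0=(c_1-c_2+c_3)/2$. Set $h=q_0+c_z-c_1$. Then
\begin{equation}\label{eq:const}
|c_u-2|\le0.1,\qquad |q_u-1|\le0.15,\qquad q_0<h\le2.35 .
\end{equation}
Write $\xi_u$ for the variable $\xi_{u,e}$ of the $u$-th arc along the cycle. Fix $t>0$, and consider the passages $u\le t\beta^2$ before the one leading to $z$. Assume for the moment that they are slow.

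Let $Z_u$ be the log-weight, at time $\tau_u$, of the stratum just left, with $Z_{-2}=Z_{-1}=Z_0=0$. At the start of passage $u$, the current, next and previous strata of the cycle have log-weights $Z_{u-3}$, $Z_{u-2}$ and $Z_{u-1}$, up to $O(\eta_u)$. By Lemma~\ref{lem:main},
\begin{equation}\label{eq:hex}
Z_u=Z_{u-2}+\beta c_u-\lambda_u+\xi_u+O(\eta_u).
\end{equation}
Define $\Theta_u=(-1)^u\big(q_u-(Z_u-Z_{u-1})/\beta\big)$. Then
\[
\Theta_u-\Theta_{u-1}=(-1)^u\,\frac{\lambda_u-\xi_u+O(\eta_u)}{\beta}=O\Big(\frac{\ln\beta}{\beta}\Big).
\]
Alternating sums of the increasing sequence $(\lambda_u)$ are $O(\ln\beta)$, and $\sum\eta_u=o(1)$. Thus, uniformly in $u$,
\begin{equation}\label{eq:Theta}
\Theta_u=q_0-\frac1\beta\sum_{v\le u}(-1)^v\xi_v+o(1).
\end{equation}

If $u$ is a multiple of $3$, passage $u+1$ starts from $x_1$, and
\[
L_{x_1\to z}-L_{x_1\to x_2}=\beta\big(h-(-1)^u\Theta_u\big)+O(\ln\beta).
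\]
Multiples of $3$ alternate in parity. So $z$ is not reached while $|\Theta|<h-o(1)$, and is reached before $|\Theta|$ exceeds $h+o(1)$. Until then, by \eqref{eq:const}, the barrier along the cycle satisfies
\[
Z_{u-2}-Z_{u-3}+\beta c_u+O(\eta_u)\ge(q_{u-2}-h+c_u-o(1))\beta\ge(0.4-o(1))\beta .
\]
The barrier towards $z$ is $Z_{u-1}-Z_{u-3}+\beta c_z+O(\eta_u)\ge2\beta$. By induction, all passages are indeed slow, including the last one.

Let $\mathcal B$ be a Brownian motion started from $q_0$, with variance $\mathrm{Var}(\xi_1)$ per unit time. Let $\mathcal T$ be its exit time from $(-h,h)$. This time is almost surely continuous in the path and in $h$. We apply Donsker's theorem to \eqref{eq:Theta}, grouping the terms in pairs. As $t$ is arbitrary, the number of passages needed to reach $z$, divided by $\beta^2$, converges in law to $\mathcal T$. By \eqref{eq:hex}, $S_{\tau_u}\sim u\beta(c_1+c_2+c_3)/2$ for $u$ of order $\beta^2$. With \eqref{eq:S}, this gives the convergence in law
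\begin{equation}\label{eq:limC}
\frac{T}{\beta^{3/(1-\alpha)}}\longrightarrow\Big(\frac{(1-\alpha)(c_1+c_2+c_3)}{2\gamma_\star}\,\mathcal T\Big)^{1/(1-\alpha)},
\end{equation}
which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{pr:D}}\label{sec:prD}

(i) Let $\Delta>0$ be the smallest energy difference between the initial state and a neighbor. The probability of leaving that state for the first time at step $n+1$ is at most $\rme^{S_n-\beta\Delta}$. For small $c$, we have $S_n\le\beta\Delta/2$ for all $n\le c\beta^{1/(1-\alpha)}$. A union bound concludes.

(ii) In both networks, every directed path from the initial well to $z$ contains an arc from stratum $1$ to stratum $2$, and one from stratum $2$ to stratum $1$. Suppose that $W(1)\le W(2)$, the other case being symmetric. To reach $z$, the chain must make a backward move, or move from a well of stratum $1$ to a door of stratum $2$. Any such proposal is accepted with probability at most $\rme^{-\beta}$. \qed

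\subsection{Proofs of the two lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
\emph{Construction.} For each $(u,e)$, take an independent Poisson process $\Pi_{u,e}$ of rate $1$ on $(0,\infty)$. Independently, mark each point with probability $1/2$, and attach to it a geometric time on $\{1,2,\dots\}$ with parameter $4\rho w_e$. The first marked point is $2\cE_{u,e}$, where $\cE_{u,e}$ is standard exponential.

During passage $u$ from a well $x$, each outgoing arc has a pointer $H_e$, which starts at $0$. When $X_n=x$, put $p_e(n)=P_{W_n}(x,y_e)$ and $p(n)=\sum_ep_e(n)\le1/2$. Move the pointers simultaneously, at speeds
\[
p_e(n)\,\frac{|\ln(1-p(n))|}{p(n)}\in\big[p_e(n),\,(1+p(n))p_e(n)\big],
\]
for one unit of time, or until some $H_e$ meets a new point of $\Pi_{u,e}$. In the second case set $X_{n+1}=y_e$, and otherwise $X_{n+1}=x$. By lack of memory, $y_e$ is entered with probability $p_e(n)$.

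From the door, the first proposal of another state comes after the attached geometric time. If the point is marked, it is the head of $e$, and it is accepted. Otherwise it is $x$. Its acceptance, and the rest of the stay in the door after a rejection, use fresh randomness. The resulting process has the required law. During passage $u$ we always have $H_e\le2\cE_{u,e}$.

\medskip\noindent\emph{The good event.} Let $N_u$ be the sum, over all arcs $e$, of the geometric times attached to the points of $\Pi_{u,e}$ in $(0,2\cE_{u,e}]$. It has an exponential tail. We require, for all $u$ and $e$,
\begin{equation}\label{eq:good}
\min\Pi_{u,e}\ge\rme^{-2\ell_u},\qquad \cE_{u,e}\le\ell_u^2,\qquad N_u\le\ell_u^2 .
\end{equation}
We also require every free passage $u$ with $S_{\tau_{u-1}}\ge(u-1)\beta/10$ to last at most $\ell_u^2$ steps. In such a passage $u\ge2$, and the step-sizes are $O(1/(u\beta))$ because $b\ge1$. The barrier therefore stays negative during $\ell_u^2$ steps. Meanwhile, each pair of steps ends the passage with conditional probability at least $(2\rho w_e)^2$. Altogether, our requirements fail with probability at most
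\[
C\sum_{u\ge1}\big(\rme^{-2\ell_u}+\rme^{-c\ell_u^2}\big)\longrightarrow0 .
\]
We assume that they hold and that $\beta$ is large. Set $K=b+4$, and choose $\delta$ so that $K\ell_u\le\beta/20$ for $u\le\rme^{\delta\beta}$.

We prove (a)--(c) by induction on $u$, together with two further claims: $\max_jV_u(j)\le5u\beta$, and a slow passage increases $S$ by at least $\beta/5$. At least half of the first $u$ passages are slow, so these claims imply the bounds on $S_{\tau_u}$. The rest of (a) then follows from \eqref{eq:S} and \eqref{eq:good}. For a free passage, everything follows from the bound on its duration. Consider therefore a slow passage from a well $x$ in stratum $i$, and write $m=\tau_{u-1}$, $\ell=\ell_u$, $\eta=\eta_u$.

\medskip\noindent\emph{Filling the well.} Let $A_e=W_m(j_e)+\beta c_e$ and $A=\min_eA_e$. Then
\[
W_m(i)+\beta/4\le A\le(5u-1)\beta .
\]
Let $m'$ be the first $n$ such that $S_n-S_m\ge A-W_m(i)-K\ell$. We have $S_{m'}\ge S_m+\beta/5$ and $u\beta/10\le S_{m'}\le5du\beta$. By \eqref{eq:S}, $m'\le C\rme^{(1+b)\ell}$, and $g=\gamma_{m'}$ lies between $c\rme^{-b\ell}$ and $C\rme^{-b\ell}$. In particular $g\ell^2=O(\eta)$.

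As long as $n<m'$ and the process has not moved, $p_e(n)\le\rme^{-K\ell}$. The pointers thus advance by at most $2m'\rme^{-K\ell}=O(\rme^{-3\ell})$, and meet no point, by \eqref{eq:good}. So the process stays at $x$ up to time $m'$, and
\[
A-K\ell\le W_{m'}(i)\le A-K\ell+g .
\]

\noindent\emph{Leaving the well.} Let $\sigma=\tau_u\wedge\inf\{n\ge m':W_n(i)\ge A\}$, so that $\sigma>m'$. Before $\sigma$, every proposal to leave a door is accepted. The time spent in doors up to $\sigma$ is therefore at most $N_u\le\ell^2$. It follows that $\sigma<\infty$, and that the log-weights other than $W(i)$ increase by at most $(\ell^2+1)g=O(\eta)$. Thus $S_\sigma-S_{m'}=O(\ell)$, and \eqref{eq:var} gives $\gamma_n=(1+O(\eta))g$ for $m'\le n\le\sigma$.

For $m'<n<\sigma$ with $X_n=x$, we get
\[
p_e(n)=(1+O(\eta))\,2\rho w_e\,\rme^{W_n(i)-A_e},\qquad
\rme^{W_n(i)}-\rme^{W_{n-1}(i)}=(1+O(\eta))\,g\,\rme^{W_n(i)} .
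\]
At the other times of this interval, $W(i)$ does not change. Set
\[
F_e=\frac{2\rho w_e}{g}\,\rme^{W_{\sigma-1}(i)-A_e}.
\]
We sum over $n$. The boundary term at $m'$ is $O(\rme^{-K\ell}/g)=O(\rme^{-4\ell})$, so
\[
\Sigma_e:=\sum_{m\le n<\sigma}p_e(n)\un_{\{X_n=x\}}=(1+O(\eta))F_e+O(\rme^{-3\ell}).
\]
Each $p_e(n)$ in this sum is at most $gF_e$, and the motion of the pointers is interrupted at most $\ell^2$ times. At time $\sigma$, therefore,
\[
\Sigma_e-\ell^2gF_e\le H_e\le\Big(1+g\sum_{e'}F_{e'}\Big)\Sigma_e .
\]
Since $H_e\le2\ell^2$, the left inequality gives $F_e\le3\ell^2$ for every outgoing arc. Using this in the right inequality, we obtain
\begin{equation}\label{eq:H}
H_e=(1+O(\eta))F_e+O(\rme^{-3\ell}).
\end{equation}
The bound on $F_e$ also gives $\rme^{W_{\sigma-1}(i)-A}=O(\eta)$. Hence $W_\sigma(i)<A$, so that $\sigma=\tau_u$ and $V_u(i)=W_{\sigma-1}(i)$. This proves (b) and the two further claims.

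Finally, $H_e\le2\cE_{u,e}$, with equality for $e=e^*$. By \eqref{eq:good}, the last term in \eqref{eq:H} is $O(\eta)\,\cE_{u,e}$. Taking logarithms, and using $\ln(\rho/g)=\lambda_u+O(\eta)$, we find
\[
V_u(i)\le L_e-\lambda_u+O(\eta)\ \text{ for all }e,\qquad V_u(i)=L_{e^*}-\lambda_u+O(\eta).
\]
If all outgoing arcs have the same $j_e$ and the same cost, then $H_e/w_e$ does not depend on $e$, so $e^*$ minimizes $\cE_{u,e}/w_e$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We use the implicit renewal theorem of Goldie \cite[Theorem~2.3]{Gol}, which states the following. Let $M\ge0$ satisfy $\EE M^\kappa=1$ and $\EE[M^\kappa\ln^+M]<\infty$, and let the law of $\ln M$ given $M>0$ be non-arithmetic. Then $\EE[M^\kappa\ln M]\in(0,\infty)$. If $Z'\ge0$ is independent of $M$, and $f(t)=t^{\kappa-1}\big(\PP(Z'>t)-\PP(MZ'>t)\big)$ is integrable on $(0,\infty)$, then
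\[
\lim_{t\to\infty}t^\kappa\,\PP(Z'>t)=\frac{\int_0^\infty f}{\EE[M^\kappa\ln M]} .
\]

Take $Z=\rme^{Y-\chi}$ and $M=\un_{\{R>1\}}\rme^{\Delta_1}$. Splitting off the first loop shows that $Z$ has the law of $\max(\rme^{\zeta_1},MZ')$, where $Z'$ is a copy of $Z$ independent of $(\zeta_1,M)$. A standard exponential variable has moment $\Gamma(1+y)$ of order $y>-1$. Hence
\[
\EE M^y=p\,\big[\Gamma(1+y)\Gamma(1-y)\big]^2<\infty,\qquad 0<y<1,
\]
and $\EE M^\kappa=1$ by the choice of $p$. The variable $\Delta_1$ has a density. Moreover, $\{R=1\}$ is independent of $\zeta_1$, so
\[
(1-p)\,\PP(\rme^{\zeta_1}>t)\le\PP(Z'>t)-\PP(MZ'>t)\le\PP(\rme^{\zeta_1}>t).
\]
Since $\EE\rme^{\kappa\zeta_1}<\infty$, the function $f$ is integrable, and its integral is positive. Thus $t^\kappa\PP(Z>t)$ is bounded and has a positive limit. As $\chi$ is independent of $Z$ and $\EE\rme^{\kappa\chi}<\infty$, the lemma follows by conditioning on $\chi$ and dominated convergence.
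\end{proof}

\section{Discussion of the scope of the results}\label{sec:disc}

The step-size conditions of the convergence theorem of \cite{FJKLS1} hold for every $\alpha\in(1/2,1)$. On the three-state model, all these values give polynomial exit times. Theorem~\ref{th:A} shows that they are nevertheless not interchangeable: any two of them can be separated by a landscape on which the smaller gives a polynomial time and the larger an exponential one. Theorem~\ref{th:B} shows that a computable criterion for a good choice of strata, in the sense of \eqref{eq:law}, cannot be both necessary and sufficient on finite landscapes.

Our landscapes are built for the purpose, and they do not contradict the experiments of \cite{FJKLS}. Like the three-state model, they use local proposals, so they do not satisfy the uniform lower bound on the proposal kernel assumed in \cite{FJKLS1}. The results are asymptotic, and the constants in the proof of Theorem~\ref{th:B} are very large. Theorem~\ref{th:C} is stable under perturbation of the energies, but its strata are arranged in a circle, as for an angular reaction coordinate. We do not know whether Theorems~\ref{th:A} and~\ref{th:B} have analogues which are stable in this sense, or analogues for smooth potentials.

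\end{document}
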